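# A Short Proof That Cluster First Best Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

Hssaine and Banerjee study a principal who uses public signals to influence how agents pair up. Abilities are binary, independent and unknown to the agents themselves, utilities are strictly concave, and agents pair off in order of posterior mean ability. Their main theorem says that a scheme which never mixes clusters of agents with different priors has vanishing regret, when there are a fixed number of large clusters with priors separated from $1/2$. Their proof builds a dual certificate by induction on swaps of agents, and then inducts on the number of clusters. We replace both inductions with one observation: the agents at the bottom of the ranking have no more expected ability than any other group of the same size. The resulting proof is self-contained and gives an explicit regret bound for all priors and any number of even-sized clusters.

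## 1 Introduction

Suppose the organizer of a contest has screened her entrants, who must now choose partners. Half come from a field where most people have the required skill, and half from a field where most do not. Only the organizer has seen the screening results. She would like every team to have a skilled member, so she wants the spare experts of the first field to work with people from the second. Can she arrange this by publishing a well-chosen ranking?

She can do very little. If the ranking is credible, its lower half has no more expected skill than any other half of the room, and in particular no more than the second field. The lower half then pairs off internally. So a ranking can change who faces the shortage of skill, but it cannot reduce the expected shortage. Matching well inside each field already does almost as well as this shortage permits.

We show that this reasoning gives a complete proof of the main theorem of Hssaine and Banerjee [3, Theorem 3 and Corollary 1].

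### 1.1 Overview of Model and Results

There are $K$ clusters. Cluster $k$ has an even number $n_k$ of agents, each independently skilled with probability $p_k$. Agents do not know their own types, and utilities are strictly concave. As in the program $(OPT)$ of [3], the principal announces a ranking that must agree with the posterior mean types, and agents pair off down the list. *Cluster First Best* pairs agents as well as possible inside each cluster. Its regret is its expected number of teams with no skilled member, minus the least such number among feasible schemes.

1. We prove that Cluster First Best is feasible and has regret at most $\frac14\sum_k\sqrt{n_k}\,e^{-2n_k(p_k-1/2)^2}$. Under the hypothesis $|p_k-1/2|\ge\sqrt{\ln n_k/n_k}$ of [3], this is at most $\frac14\sum_k n_k^{-3/2}$. It therefore vanishes when $K$ is fixed and every cluster grows.
2. The same argument bounds the welfare loss for teams of size $a$, when $a$ divides each $n_k$. The points $1/a,\dots,(a-1)/a$ then take the place of $1/2$.

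The proof of the main theorem is contained in Sections 2 and 3. The appendix shows why the restrictions in these statements are needed, and no proof in the body relies on it.

### 1.2 Related work

Bayesian persuasion originates with Kamenica and Gentzkow [4]. Shaki, Gan and Kraus [6] study the complexity of persuasion for bipartite stable matching. The model, scheme and theorem considered here are due to Hssaine and Banerjee [3], whose proof is the only earlier one we know. It restricts attention to typical type profiles and distinguishes three regions of priors. In the difficult region it constructs binary dual multipliers, one swap at a time, with a long case analysis. A second induction passes from two clusters to $K$. We need none of these steps.

We keep two ideas from [3] and prove what we use of them: welfare is determined by the number of unskilled teams (their Lemma 1), and symmetry within clusters yields participation (their Lemma 3). The inequality behind our lower bound is Jensen's inequality for the sum of the smallest coordinates of a vector, familiar from majorization theory [5]. Our tail estimate is a change of measure in the style of Chernoff [1]. Our contribution is to apply the first of these at a single cut in the ranking, which makes the dual construction unnecessary.

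## 2 Preliminaries

### 2.1 Basic Setup

The $n$ agents are partitioned into clusters $C_1,\dots,C_K$ of even sizes $n_1,\dots,n_K$, with priors $p_1>\dots>p_K$. The types $\theta_i\in\{0,1\}$ are independent, and $\mathbb P[\theta_i=1]=p_k$ for $i\in C_k$. The principal observes $\theta$. The agents are *self-agnostic*: they know the priors but observe no types. We write $x^+=\max\{x,0\}$ and
$$h_k=\sum_{i\in C_k}\theta_i,\qquad X_k=\frac{n_k}{2}-h_k .$$
Thus $X_k$ is the number of teams that $C_k$ can form, minus its number of type 1 agents.

Both members of a team with types $x,y$ receive $u(x,y)$. The function $u$ is symmetric, strictly increasing and strictly concave, so that
$$d=u(1,1)-u(1,0)>0,\qquad c=2u(1,0)-u(0,0)-u(1,1)>0 .$$
Checking the three kinds of team gives
$$u(x,y)=u(1,0)+d\,(x+y-1)-c\,\mathbf 1\{x=y=0\}.\tag{1}$$

### 2.2 Solution Concept

A *signaling scheme* maps $\theta$ to a random public ordering $\sigma=(\sigma_1,\dots,\sigma_n)$ of the agents. The teams are $\{\sigma_1,\sigma_2\},\{\sigma_3,\sigma_4\},\dots$. Let $q_i=\mathbb E[\theta_i\mid\sigma]$. Following [3, Sections 2.3 and 3], a scheme is *feasible* if it has two properties at every signal of positive probability.

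- It is **persuasive**: $q_{\sigma_1}\ge q_{\sigma_2}\ge\dots\ge q_{\sigma_n}$.
- It is **Pareto improving**: each agent's expected utility given $\sigma$ is at least her *baseline*, the expected utility of pairing inside her cluster with no signal.

### 2.3 The Principal's Objective

Let $m_{00}$ be the number of '0-0' teams. Summing (1) over agents shows that expected welfare is a constant, independent of the scheme, minus $2c\,\mathbb E[m_{00}]$. As in [3], let $OPT$ be the minimum of $\mathbb E[m_{00}]$ over feasible schemes. The *regret* of a scheme is $\mathbb E[m_{00}]-OPT$, and its welfare loss is $2c$ times its regret.

## 3 Self-Agnostic Agents with Concave Utilities

Any pairing of $C_k$ has at least $X_k^+$ '0-0' teams, and spreading out the type 1 agents attains this number. **Cluster First Best** lists $C_1$ first, then $C_2$, and so on, in such a way that each $C_k$ has exactly $X_k^+$ '0-0' teams. We let it choose uniformly at random among all such orderings. The tie-breaking rule in [3] is different, but gives the same value $m_{00}=\sum_kX_k^+$ for every $\theta$, and hence the same regret.

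**Theorem 1.** *In the model of Section 2, Cluster First Best is feasible, and its regret is at most*
$$\frac14\sum_{k=1}^K\sqrt{n_k}\;e^{-2n_k(p_k-1/2)^2}.$$
*In particular, if*
$$|p_k-1/2|\ge\sqrt{\frac{\ln n_k}{n_k}}\qquad\text{for all }k,\tag{2}$$
*then the regret is at most $\frac14\sum_kn_k^{-3/2}$. For fixed $K$, this is $o(1)$ as $\min_kn_k\to\infty$.*

The scheme has cost $\sum_k\mathbb E[X_k^+]$. We check that it is feasible, show that every persuasive scheme costs at least $\sum_k(\mathbb EX_k)^+$, and compare the two sums.

### 3.1 Warm-up: Matching within clusters

**Lemma 1.** *Cluster First Best is feasible.*

*Proof.* Let $h=(h_1,\dots,h_K)$. Both the prior probability of $\theta$ and the number of orderings the scheme may choose at $\theta$ depend only on $h$. So, given $(\sigma,h)$, the string $(\theta_{\sigma_1},\dots,\theta_{\sigma_n})$ is uniform on the set of strings whose $k$th block has $h_k$ ones and $X_k^+$ '0-0' teams, for each $k$. This set does not depend on $\sigma$, so $\sigma$ is independent of $h$.

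The set is also invariant under permuting the teams of a block and under exchanging teammates. Averaging over $h$, we get for every $i\in C_k$
$$q_i=\frac{\mathbb E[h_k]}{n_k}=p_k,\qquad \mathbb P[\text{$i$'s team is '0-0'}\mid\sigma]=\frac{\mathbb E[X_k^+]}{n_k/2}\le(1-p_k)^2.\tag{3}$$
The inequality holds because $X_k^+$ is at most the number of '0-0' teams in a fixed pairing of $C_k$.

Since $p_1>\dots>p_K$, the scheme is persuasive. Compared with the baseline, each agent's team has the same expected sum of types and is no more likely to be '0-0'. By (1), the scheme is Pareto improving. $\square$

For $K=1$, this already shows that the first-best outcome is feasible, which is [3, Theorem 2].

### 3.2 Multiple clusters

The next lemma replaces the dual certificate and both inductions of [3].

**Lemma 2.** *Every persuasive scheme satisfies $\mathbb E[m_{00}]\ge\sum_k(\mathbb EX_k)^+$.*

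*Proof.* Let $L$ be the union of the clusters with $p_k<1/2$, and let $B$ be the set of the last $|L|$ agents in $\sigma$. Since $|L|$ is even, $B$ consists of $|L|/2$ teams. At most $\sum_{i\in B}\theta_i$ of these contain a type 1 agent. By persuasiveness, the agents of $B$ have the $|L|$ smallest posterior means. Therefore
$$\mathbb E[m_{00}\mid\sigma]\;\ge\;\frac{|L|}2-\sum_{i\in B}q_i\;\ge\;\frac{|L|}2-\sum_{i\in L}q_i .$$
The set $L$ is not random, and $\mathbb E[q_i]=p_k$ for $i\in C_k$. So the right side has expectation $\sum_kn_k(1/2-p_k)^+=\sum_k(\mathbb EX_k)^+$. $\square$

**Proof of Theorem 1.** Feasibility is Lemma 1. By Lemma 2, the regret is at most $\sum_kg_k$, where
$$g_k=\mathbb E[X_k^+]-(\mathbb EX_k)^+=\tfrac12\big(\mathbb E|X_k|-|\mathbb EX_k|\big).$$
Fix $k$, and write $N=n_k$ and $p=p_k$. Exchanging the two types negates $X_k$ and preserves $g_k$. We may therefore assume $p\ge1/2$, so that $g_k=\mathbb E[X_k^+]$.

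Only profiles of $C_k$ with $j<N/2$ ones contribute to this expectation. Each has probability
$$p^j(1-p)^{N-j}\le\big(p(1-p)\big)^{N/2}=2^{-N}\big(1-4(p-\tfrac12)^2\big)^{N/2}\le2^{-N}e^{-2N(p-1/2)^2}.$$
Hence $g_k$ is at most $e^{-2N(p-1/2)^2}$ times the mean of $X_k^+$ under fair coin flips. Under fair flips $X_k$ is symmetric with variance $N/4$, so that mean is $\frac12\mathbb E|X_k|\le\sqrt N/4$. This proves the first bound. Under (2), the exponential is at most $N^{-2}$, which proves the second. $\square$

Lemma 2 does not use Pareto improvement. The theorem thus also holds if that constraint is imposed only on average over signals, or is dropped.

## 4 Teams of arbitrary size

Now let teams be consecutive blocks of $a\ge2$ agents in $\sigma$, where $a$ divides every $n_k$. Each member of a team with $j$ type 1 agents receives $u(j)$. Assume that $u$ is increasing and that $c_r=2u(r)-u(r-1)-u(r+1)>0$ for $0<r<a$. Feasibility is defined as before.

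Cluster First Best again lists the clusters in order. It chooses uniformly among such orderings in which, for any two teams of one cluster, the numbers of type 1 agents differ by at most one.

**Theorem 2.** *In this setting Cluster First Best is feasible. Its expected welfare falls short of that of any persuasive scheme by at most*
$$a\sum_{r=1}^{a-1}c_r\sum_{k=1}^K\sqrt{n_k}\;e^{-2n_k(p_k-r/a)^2}.$$

*Proof.* The function $u(j)+\sum_rc_r(r-j)^+$ has zero second differences, so it is affine. Let $j_t$ be the number of type 1 agents in team $t$, and put $D_r=\sum_t(r-j_t)^+$. Expected welfare is then a constant minus $a\sum_rc_r\mathbb E[D_r]$.

Put $X_{k,r}=rn_k/a-h_k$. Any partition of $C_k$ into teams contributes at least $X_{k,r}^+$ to $D_r$. Cluster First Best contributes exactly this for every $r$, because the numbers $r-j_t$ within a cluster never have opposite signs. The symmetry argument of Lemma 1 gives $q_i=p_k$. It also shows that each $\mathbb E[(r-j_t)^+\mid\sigma]$ is at most its baseline value. So the scheme is feasible.

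For any persuasive scheme, let $L$ be the union of the clusters with $p_k<r/a$, and let $B$ be the last $|L|$ agents. Then $D_r\ge r|L|/a-\sum_{i\in B}\theta_i$. As in Lemma 2, this gives $\mathbb E[D_r]\ge\sum_k(\mathbb EX_{k,r})^+$.

Finally, write $X=X_{k,r}$, $N=n_k$ and $\delta=|p_k-r/a|$. Hoeffding's inequality [2] states that a binomial variable with $N$ trials deviates from its mean by at least $s\ge0$ in a given direction with probability at most $e^{-2s^2/N}$. Thus
$$\mathbb E[X^+]-(\mathbb EX)^+=\min\big\{\mathbb E[X^+],\mathbb E[(-X)^+]\big\}\le\int_0^\infty e^{-2(N\delta+s)^2/N}\,ds\le\sqrt N\,e^{-2N\delta^2}.$$
Summing over $k$ and $r$ with weights $ac_r$ completes the proof. $\square$

For fixed $a$, $u$ and $K$, the loss therefore vanishes when all clusters grow and (2) holds with each $r/a$ in place of $1/2$.

## 5 Discussion

For two clusters on opposite sides of $1/2$, the certificate of [3] assigns a typical profile the value $\sum_{i\in L}(1/2-\theta_i)$, weighted by its probability. The mean of this quantity is our lower bound, so the two proofs aim at the same number. The work in [3] goes into assembling it from comparisons of adjacent agents. Lemma 2 compares $B$ with $L$ in one step, and is valid without excluding any profiles.

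Three points about the scope of the results deserve comment. Each is proved by an example in the appendix.

1. **The ranking constraint is part of the theorem.** The proof in [3], like ours, concerns schemes that are persuasive in the sense of Section 2.2. Propositions 1 and 2 of [3] identify this with having no blocking pair in expected utility. The two notions can differ when posterior types are correlated, and against the second benchmark the regret can be linear in $n$.
2. **Every cluster must grow.** The proof in [3] also takes each $n_k$ large. Condition (2) together with $n\to\infty$ is not sufficient.
3. **Larger teams need more than separation from $1/2$.** Theorem 6 of [3], given there with a proof sketch, asserts vanishing regret for $a>2$ under (2) alone. In the ranking formulation this fails for $a=3$, which is why Theorem 2 involves all the points $r/a$.

## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23 (1952), 493–507.

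[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[3] C. Hssaine and S. Banerjee. Information signal design for incentivizing team formation. arXiv:1809.00751. Extended abstract in WINE 2018.

[4] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101 (2011), 2590–2615.

[5] A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

[6] J. Shaki, J. Gan and S. Kraus. Persuading stable matching. arXiv:2511.04846, 2025.

## Appendix A Examples for Section 5

### A.1 Blocking in expected utility

Take $n_1=n_2=N$, $p_1=3/4$ and $p_2=1/3$, with $u(0,0)=0$, $u(1,0)=1$ and $u(1,1)=21/20$. Announce a perfect matching between $C_1$ and $C_2$, chosen uniformly among those with the fewest '0-0' teams. That number is $(N-h_1-h_2)^+$.

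Relabeling one cluster carries any such matching to any other. So the signal is independent of the types in each cluster taken separately. Two agents of the same cluster are therefore '0-0' with posterior probability at least $1/16$.

By symmetry, every team is '0-0' with posterior probability $z=\mathbb E[(N-h_1-h_2)^+]/N$, which tends to $0$ since $p_1+p_2>1$. All other cross-cluster pairs have a common probability $z'$, with $z/N+(1-1/N)z'=1/6$. Hence $z'\ge1/6$ for large $N$.

Every pair that is not a team, and every baseline pair, thus has expected utility at most $\frac{15}{16}\cdot\frac{21}{20}=\frac{63}{64}$. Every team has at least $1-z$. For large $N$ the scheme has no blocking pair, is Pareto improving, and has $\mathbb E[m_{00}]=o(N)$. Cluster First Best has $\mathbb E[m_{00}]\ge N/6$.

### A.2 A cluster of bounded size

Fix $1/2>p_1>p_2>0$ and an even $n_1\ge4$ satisfying (2), and let $n_2\to\infty$. Independently of $\theta$, choose distinct agents $i_1,i_2\in C_1$ and $j_1,j_2\in C_2$ uniformly at random. Consider the two events that their types are $(1,1,0,0)$ and $(0,0,1,1)$. Using auxiliary coins, thin each event to the same small constant probability $\varepsilon$, and let $E$ be the union.

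Off $E$, run Cluster First Best. On $E$, announce $(i_1,j_1,i_2,j_2)$, followed by the Cluster First Best ordering of the other agents. The signal reveals whether $E$ occurred.

On $E$, the chosen agents have posterior mean $1/2$ and utility $u(1,0)$, which exceeds their baselines by (1). The other agents' types are independent of $E$, so Lemma 1 applies to them.

Off $E$, the types remain exchangeable within clusters. The formulas in (3) then hold with expectations conditioned on $E^c$, which changes each value by at most $2\varepsilon$. The feasibility constraints have slack bounded away from zero:

- $p_1>p_2$;
- $2\mathbb E[X_1^+]/n_1<(1-p_1)^2$, since a fixed pairing is sometimes suboptimal;
- $2\mathbb E[X_2^+]/n_2\to1-2p_2<(1-p_2)^2$.

So the scheme is feasible for a small fixed $\varepsilon$ and all large $n_2$.

Let $Y_k$ be the integer $X_k$ computed without the chosen agents. Relative to Cluster First Best, the expected number of '0-0' teams falls by
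$$\varepsilon\sum_{k=1}^2\mathbb E\big[(Y_k-1)^++(Y_k+1)^+-2Y_k^+\big]\ge\varepsilon\,\mathbb P[Y_1=0].$$
The right side is positive and does not depend on $n_2$.

### A.3 Teams of three

Take $a=3$, $p_1=1/3$, $p_2=1/6$ and $n_1=n_2=N\to\infty$, so that (2) eventually holds. Independently of $\theta$, choose distinct $i_1,i_2,i_3\in C_1$ and $j_1,j_2,j_3\in C_2$ uniformly at random. Form the triples $(i_1,i_2,j_1)$ and $(i_3,j_2,j_3)$. Let $P_s$ be the event that in each triple exactly the $s$th member has type 1. Let $Y_k$ be $X_{k,1}$ computed without the chosen agents.

The events
$$P_1\cap\{Y_1<0\},\qquad P_2,\qquad P_3\cap\{Y_1>0\}$$
have probabilities bounded away from zero. Thin each to the same constant probability $\varepsilon$, and let $E$ be the union. Off $E$, run Cluster First Best. On $E$, make the two triples teams and arrange the rest of each cluster as in Cluster First Best. List the six chosen agents, the rest of $C_1$ and the rest of $C_2$ as three blocks, in order of posterior mean.

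On $E$, each chosen agent has posterior mean $1/3$ and utility $u(1)$. This is at least her baseline, by Jensen's inequality and monotonicity. On $E$ and on $E^c$ alike, the remaining agents of $C_k$ share one posterior mean by symmetry, and it tends to $p_k$ by the law of large numbers. Their utility tends to the value at $3p_k$ of the linear interpolation of $u$, which strictly exceeds the baseline by strict concavity. So the scheme is feasible for large $N$.

The changes in $D_1$ and $D_2$ relative to Cluster First Best are bounded. With probability $1-o(1)$, we have $Y_2\ge1$ and neither scheme forms a team of three type 1 agents. In that case $D_2$ is unchanged, and on the $s$th part of $E$ the value of $D_1$ falls by
$$(Y_1+s-2)^+-Y_1^++2-s.$$
This equals $1$ for $s=1$, and $0$ for $s=2,3$. The welfare gain is therefore $3c_1\varepsilon-o(1)$, which does not vanish.
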